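\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\la}{\lambda}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Ab}{\mathbf A}
\newcommand{\Cb}{\mathbf C}
\newcommand{\Db}{\mathbf D}
\allowdisplaybreaks

\title{A Short Proof of the Learning Rates of\\
Distributed Gradient Descent for Functional Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu, Fan, Shi and Zhou proved that divide-and-conquer gradient descent learns
the functional linear model at the optimal rate, with high probability and
without saturation in the regularity index. We give a short, self-contained
proof. It rests on one estimate for a linear recursion driven through a
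Hilbert--Schmidt operator, obtained by a scalar induction in an eigenbasis.
Two applications of this estimate bound the error by the norms of two sums of
independent random vectors. The same argument covers the single-machine,
distributed and semi-supervised algorithms, both noise conditions and every
regularity index. It also removes all logarithms of the sample size from the
original statements, and it admits as many machines under finite-variance noise
as under Bernstein noise.
\end{abstract}

\textbf{Keywords: functional linear model, gradient descent, divide and
conquer, semi-supervised learning, Hilbert--Schmidt operator}

\section{Introduction}

In the functional linear model, a real response $Y$ depends on a centered random
function $X\in L^2(\Omega)$, with $\Omega\subset\mathbb R^d$ compact, through
\[
Y=\langle\beta^*,X\rangle+\epsilon .
\]
Here $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\Omega)$, and the
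noise $\epsilon$ is centered and independent of $X$. One wants to learn the
functional $\eta^*=\langle\beta^*,\cdot\rangle$ from a set $D$ of independent
copies of $(X,Y)$. A rule $\eta=\langle\beta,\cdot\rangle$ is judged by its excess
risk
\[
\cE(\eta)-\cE(\eta^*)=\E_X\langle\beta-\beta^*,X\rangle^2 .
\]

Cai and Yuan \cite{cy2012} obtained minimax rates for this problem by regularized
least squares in the reproducing kernel Hilbert space (RKHS)
$(\mathcal H_K,\|\cdot\|_K)$ of a Mercer kernel $K$. Divide-and-conquer versions
of that method were studied in \cite{tong2021}, \cite{ls2022}. Yu, Fan, Shi and
Zhou \cite{yfsz} replaced the penalty by early stopping. Their gradient descent
functional learning (GDFL) algorithm is
\begin{equation}\label{alg}
\beta_{0,D}=0,\qquad
\beta_{k+1,D}=\beta_{k,D}-\frac{\gamma_k}{|D|}\sum_{(X,Y)\in D}
\big(\langle\beta_{k,D},X\rangle-Y\big)L_KX ,
\end{equation}
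where $L_K$ is the integral operator with kernel $K$. The distributed algorithm
(DGDFL) splits $D$ into parts $D_1,\dots,D_m$ of equal size, runs \eqref{alg} on
each part and averages the outputs.

In the semi-supervised variant, which follows \cite{clz2017}, each machine also
holds the same number of further independent copies of $X$. It forms an enlarged
set $D_j^*$ by giving these the label $0$ and multiplying the true labels by
$|D_j^*|/|D_j|$. The output after $t$ steps is
\begin{equation}\label{avg}
\overline\beta_t=\frac1m\sum_{j=1}^m\beta_{t,D_j^*},\qquad
\overline\eta_t=\langle\overline\beta_t,\cdot\rangle .
\end{equation}
We write $N=|D|$ and $N^*=\sum_j|D_j^*|\ge N$. Thus \eqref{avg} is DGDFL when
$N^*=N$, and it is GDFL when in addition $m=1$.

The main result of \cite{yfsz}, stated there as Theorems 3 and 4, says that DGDFL
attains the optimal learning rate with high probability if $m$ is not too large.
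Its proof adapts the analysis of distributed kernel gradient descent by Lin and
Zhou \cite{lz2018}. The purpose of this paper is to give a much shorter proof,
which yields Theorems 1, 2 and 5 of \cite{yfsz} at the same time.

We keep the two error recursions of \cite{lz2018}, \cite{yfsz} and change the way
they are estimated, in two respects. First, the sampling error enters each
recursion through a Hilbert--Schmidt operator that does not change with time. The
recursion can therefore be bounded one eigendirection at a time, and it is enough
to know that the vectors fed into this operator are bounded (Lemma \ref{key}).
Second, we regard the sampling errors of all $m$ machines as a single vector in a
product Hilbert space, so that no machine has to be controlled separately.

\section{Main results and discussions}

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and for the operator norm,
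$\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, and $u\otimes v$ for the operator
$f\mapsto\langle v,f\rangle u$. As in \cite{yfsz}, the space $\mathcal H_K$ is
taken to be dense in $L^2(\Omega)$, so that $L_K^{1/2}$ is an isometry from
$L^2(\Omega)$ onto $\mathcal H_K$. With $L_C$ the covariance operator of $X$, put
\[
Z=L_K^{1/2}X,\qquad T=\E[Z\otimes Z]=L_K^{1/2}L_CL_K^{1/2}.
\]
The assumptions are those of \cite{yfsz}. For some $\kappa,c_0>0$,
$\alpha\in(0,1]$, $\theta\ge0$ and $g^*\in L^2(\Omega)$,
\begin{align}
&\|Z\|\le\kappa\quad\text{almost surely},\label{bounded}\\
&\mathrm{Tr}\big((sI+T)^{-1}T\big)\le c_0s^{-\alpha}\quad\text{for all }s>0,
\label{capacity}\\
&f^*:=L_K^{-1/2}\beta^*=T^\theta g^*.\label{regularity}
\end{align}
The noise satisfies one of the two conditions
\begin{align}
&\E\epsilon^2\le\sigma^2,\label{second}\\
&\E|\epsilon|^p\le\tfrac12\,p!\,\sigma^2M^{p-2}\quad\text{for all integers }p\ge2.
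\label{bernstein}
\end{align}
When only \eqref{second} is assumed we set $M=0$. Throughout the paper,
\begin{equation}\label{lam}
\la=N^{-\frac1{2\theta+\alpha+1}},\qquad
m_0=\sqrt{N^*\la^{\alpha+1}}
=\sqrt{N^*/N}\;N^{\frac{\theta}{2\theta+\alpha+1}}\ \ge1 .
\end{equation}

\subsection{Learning rates of GDFL, DGDFL and semi-supervised DGDFL}

\begin{thm}\label{main}
Suppose that \eqref{bounded}--\eqref{regularity} hold. Take
$\gamma_k=\gamma(k+1)^{-\mu}$ with $0\le\mu<1$ and $0<\gamma\le\kappa^{-2}$, and
stop at $t=\big\lfloor N^{\frac1{(2\theta+\alpha+1)(1-\mu)}}\big\rfloor$. For any
number $m$ of machines and any $0<\delta<1$, with probability at least $1-\delta$,
\[
\cE(\overline\eta_t)-\cE(\eta^*)+\la\|\overline\beta_t-\beta^*\|_K^2
\le C^*\Big(1+\frac m{m_0}\Big)^4N^{-\frac{2\theta+1}{2\theta+\alpha+1}}\times
\begin{cases}
\delta^{-1}\log^4(4/\delta)&\text{under \eqref{second}},\\[2pt]
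\log^6(4/\delta)&\text{under \eqref{bernstein}}.
\end{cases}
\]
The constant $C^*$ is given in the proof and depends only on
$\kappa,c_0,\theta,\|g^*\|,\gamma,\mu,\sigma,M$.
\end{thm}

\begin{cor}\label{cor}
In the setting of Theorem \ref{main}, suppose that \eqref{bernstein} holds and
$m\le2m_0$. Put
$R_N=N^{\frac{2\theta+1}{2\theta+\alpha+1}}[\cE(\overline\eta_t)-\cE(\eta^*)]$.
Then $\sup_N\E R_N<\infty$, and $N^{-a}R_N\to0$ almost surely for every $a>0$.
\end{cor}

\subsection{Recovering the theorems of Yu, Fan, Shi and Zhou}

The stopping time in \cite{yfsz} is the one above, and the upper bound imposed
there on $\gamma$ is smaller than $\kappa^{-2}$. For $N^*=N$ and $\theta>0$,
Theorems 3 and 4 of \cite{yfsz} bound the excess risk by a constant times
$N^{-\frac{2\theta+1}{2\theta+\alpha+1}}$ times
\[
\begin{array}{lll}
\delta^{-2}\log^8(64/\delta)&\text{under \eqref{second},}&
\text{if }m\le\lfloor1/\la\rfloor^{\theta/2}(\log N)^{-5/2},\\[2pt]
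\log^8(64/\delta)&\text{under \eqref{bernstein},}&
\text{if }m\le\lfloor1/\la\rfloor^{\theta}(\log N)^{-5}.
\end{array}
\]
For $\theta=0$ they require $m=1$ and have $\log^6(16/\delta)\log^2N$ in place of
$\log^8(64/\delta)$. Here $m_0=\la^{-\theta}$, so each of these restrictions gives
$m\le m_0$ when $N\ge3$, while $m\le2\le2m_0$ when $N=2$. Hence
$(1+m/m_0)^4\le81$, and both theorems follow from Theorem \ref{main}.

Theorems 1 and 2 of \cite{yfsz} follow from the case $m=1$, $N^*=N$, by keeping
the first or the second term on the left. Their semi-supervised Theorem 5 assumes,
among other things, that $m$ is at most $\sqrt{m_0}$ under \eqref{second} and at
most $m_0$ under \eqref{bernstein}, each divided by a power of $\log N$. It follows
in the same way. Their Corollaries 1 and 2 are contained in Corollary \ref{cor}.

\subsection{Remarks on earlier proofs}

The proof in \cite{yfsz} unrolls each recursion and, for the terms that vary with
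time, takes operator norms step by step. This produces stepsize sums of order
$\log t$, which have to be offset by the decay of the data-free error or by a
smaller $m$. That proof uses two three-term decompositions for a single machine and
a four-term decomposition for the average. It also needs the Cordes inequality, a
confidence bound for $\|(\la I+T)(\la I+T_j)^{-1}\|$ with $T_j$ an empirical version
of $T$, and a union bound over the machines. The proof below needs none of these.
The union bound is the reason why \cite{yfsz} allows fewer machines under
\eqref{second} than under \eqref{bernstein}.

A different route is the bias--variance analysis of distributed spectral algorithms
in kernel regression \cite{glz2017}, \cite{mb2018}, \cite{lc2020}; see \cite{ls2025}
for spectral algorithms with functional data. It transfers the regularity condition
to the empirical operators by perturbation inequalities for operator powers, with
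cases according to the size of $\theta$. The kernel results are bounds in
expectation. They allow more than $m_0$ machines for moderate $\theta$, but their
range of $m$ saturates, so they do not give the theorem of \cite{yfsz} for large
$\theta$. In our proof the sample error uses \eqref{regularity} only through
$\|f^*\|$.

Recently Meng, Mao and Guo \cite{mmg2026} refined the approach of \cite{lz2018} by
adding an operator Bernstein inequality. They treat robust kernel regression with
bounded outputs, a constant stepsize and, in our notation, $\theta>0$. Up to
logarithms they allow $N^{(\theta+\alpha/2)/(2\theta+\alpha+1)}$ machines. We do not
recover that larger range, and we do not claim that $m_0$ is the largest possible.

\section{Preliminary results}

From now on the hypotheses of Theorem \ref{main} are in force. Put
\[
T_\la=\la I+T,\qquad \rho=\kappa^{2\theta}\|g^*\|,\qquad
S=\sum_{k=0}^{t-1}\gamma_k,\qquad \Gamma=1+\frac{\gamma}{1-\mu}.
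\]
We have $\gamma t^{1-\mu}\le S\le\gamma t^{1-\mu}/(1-\mu)$ and
$\frac12\le\la t^{1-\mu}\le1$. Thus the stepsizes satisfy
\begin{equation}\label{steps}
0\le\gamma_k\kappa^2\le1,\qquad \la S\ge\gamma/2,\qquad 1+\la S\le\Gamma ,
\end{equation}
and nothing else about them will be used.

\subsection{Empirical operators and the data-free iteration}

Let $b=\E[YZ]=Tf^*$. With $Y_i$ denoting the true labels, define
\[
T_j=\frac m{N^*}\sum_{i\in D_j^*}Z_i\otimes Z_i,\qquad
b_j=\frac mN\sum_{i\in D_j}Y_iZ_i .
\]
Then $\E T_j=T$ and $\E b_j=b$. By \eqref{bounded}, $T$ and $T_j$ are self-adjoint
Hilbert--Schmidt operators with spectrum in $[0,\kappa^2]$. Starting from
$f_{0,j}=f_0=0$, let
\begin{equation}\label{iter}
f_{k+1,j}=(I-\gamma_kT_j)f_{k,j}+\gamma_kb_j,\qquad
f_{k+1}=(I-\gamma_kT)f_k+\gamma_kb .
\end{equation}
Applying $L_K^{1/2}$ to the first recursion gives \eqref{alg} on $D_j^*$, so
$\beta_{k,D_j^*}=L_K^{1/2}f_{k,j}$. With $\overline f_t=\frac1m\sum_jf_{t,j}$, the
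quantity to be bounded is therefore
\begin{equation}\label{risk}
\cE(\overline\eta_t)-\cE(\eta^*)+\la\|\overline\beta_t-\beta^*\|_K^2
=\E_X\langle\overline f_t-f^*,Z\rangle^2+\la\|\overline f_t-f^*\|^2
=\|T_\la^{1/2}(\overline f_t-f^*)\|^2 .
\end{equation}

The data-free sequence $f_k$ is handled in the usual way \cite{yra2007}. We have
$f^*-f_k=\pi_k(T)f^*$ with $\pi_k(x)=\prod_{s<k}(1-\gamma_sx)$. On $[0,\kappa^2]$,
\eqref{steps} gives $0\le\pi_k\le1$ and
$\pi_t(x)\le e^{-Sx}\le e^{-\gamma x/(2\la)}$. Hence, by \eqref{regularity},
\begin{equation}\label{approx}
\|f_k\|\le\|f^*\|\le\rho,\qquad
\|T_\la^{1/2}(f_t-f^*)\|\le c_1\la^{\theta+\frac12},\qquad
c_1=\|g^*\|\sup_{u\ge0}(1+u)^{\theta+\frac12}e^{-\gamma u/2}.
\end{equation}

\subsection{Two basic lemmas}

The first lemma is the main tool. The vectors $u_k$ in it are arbitrary apart from
the bound on their norms; in particular they may depend on $W$.

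\begin{lem}\label{key}
Let $L$ be a compact self-adjoint operator on $L^2(\Omega)$ with spectrum in
$[0,\kappa^2]$, and put $L_\la=\la I+L$. Let $W$ be a Hilbert--Schmidt operator, and
let $w,u_0,\dots,u_{t-1}\in L^2(\Omega)$ with $\|u_k\|\le R$. If
\[
v_0=0,\qquad v_{k+1}=(I-\gamma_kL)v_k+\gamma_k(Wu_k+w),
\]
then for every real $r$ and every $k\le t$,
\[
\|L_\la^{1-r}v_k\|\le\Gamma\big(R\,\|L_\la^{-r}W\|_{\HS}+\|L_\la^{-r}w\|\big).
\]
\end{lem}

\begin{proof}
Applying $L_\la^{-r}$ to the recursion reduces the claim to $r=0$. Let $(e_i)$ be an
orthonormal basis with $Le_i=\omega_ie_i$, and put
$h_i=R\|W^*e_i\|+|\langle w,e_i\rangle|$. For fixed $i$, the numbers
$x_k=|\langle v_k,e_i\rangle|$ satisfy
\[
x_0=0,\qquad x_{k+1}\le(1-\gamma_k\omega_i)x_k+\gamma_kh_i .
\]
Since $0\le\gamma_k\omega_i\le1$, induction gives both $\omega_ix_k\le h_i$ and
$x_k\le h_i\sum_{s<k}\gamma_s$. Therefore
\[
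|\langle L_\la v_k,e_i\rangle|=(\omega_i+\la)x_k\le(1+\la S)h_i\le\Gamma h_i .
\]
Now take the $\ell^2$ norm over $i$ and use $\sum_i\|W^*e_i\|^2=\|W\|_{\HS}^2$.
\end{proof}

Passing from scalar bounds to Hilbert--Schmidt bounds through an eigenbasis is a
classical device of perturbation theory (see \cite{bs2003}). Here it lets us sum over
time before summing over the spectrum, which is why no logarithm appears.

The second lemma is a weak form of the Bernstein inequality of Pinelis and Sakhanenko
\cite{ps1986}. We recall the standard argument (see also \cite{pinelis1994}) only to
keep the paper self-contained.

\begin{lem}\label{conc}
Let $\zeta_1,\dots,\zeta_n$ be independent random vectors in a separable real Hilbert
space, with $\sum_i\E\|\zeta_i\|^p\le\frac12p!B^p$ for all integers $p\ge2$. For
$0<\delta<1$, with probability at least $1-\delta$,
\[
\Big\|\sum_i(\zeta_i-\E\zeta_i)\Big\|\le6B\log(2/\delta).
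\]
\end{lem}

\begin{proof}
We may assume $B>0$. The smooth function $F(x)=\cosh\|x\|$ satisfies
$F''(x)[v,v]\le\|v\|^2F(x)$, because $\sinh s\le s\cosh s$ for $s\ge0$. Also
$F(x+v)\le e^{\|v\|}F(x)$. Taylor's formula with integral remainder then gives
\[
F(x+v)\le F'(x)v+\big(e^{\|v\|}-\|v\|\big)F(x).
\]
The vectors $v_i=(\zeta_i-\E\zeta_i)/(4B)$ are centered and satisfy
$\sum_i\E\|v_i\|^p\le\frac12p!\,2^{-p}$. Adding them one at a time, we get
\[
\E F\Big(\sum_iv_i\Big)\le\prod_i\Big(1+\sum_{p\ge2}\frac{\E\|v_i\|^p}{p!}\Big)
\le e^{1/4}.
\]
So $\|\sum_iv_i\|>s$ has probability at most $2e^{1/4-s}$, and this is at most
$\delta$ for $s=\frac32\log(2/\delta)$.
\end{proof}

\section{Analysis of the distributed algorithm}

\subsection{Error decomposition}

For a Hilbert space $H$ and $v=(v_1,\dots,v_m)\in H^m$, define the Hilbert norm
\[
\|v\|_{(m)}^2=\Big\|\frac1m\sum_{j=1}^mv_j\Big\|_H^2
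+\frac1{m^2}\sum_{j=1}^m\|v_j\|_H^2 .
\]
Let $\Delta_j=T-T_j$ and $\xi_j=b_j-b$. The sample will enter only through the two
numbers
\[
\Cb=\big\|(T_\la^{-1/2}\Delta_j)_{j=1}^m\big\|_{(m)},\qquad
\Db=\big\|(T_\la^{-1/2}\xi_j)_{j=1}^m\big\|_{(m)},
\]
where $H$ is the space of Hilbert--Schmidt operators for $\Cb$ and is $L^2(\Omega)$
for $\Db$. The following bound is deterministic.

\begin{pro}\label{det}
With $P=m\Cb/\sqrt\la$,
\[
\|T_\la^{1/2}(\overline f_t-f_t)\|\le\Gamma^2(1+P)^2(\rho\Cb+\Db).
\]
\end{pro}

\begin{proof}
Put $p_j=\|T_\la^{-1/2}\Delta_j\|_{\HS}$ and $q_j=\rho p_j+\|T_\la^{-1/2}\xi_j\|$. By
the definition of $\|\cdot\|_{(m)}$,
\begin{equation}\label{pq}
\Big(\sum_jp_j^2\Big)^{1/2}\le m\Cb=\sqrt\la\,P,\qquad
\Big(\sum_jq_j^2\Big)^{1/2}\le m(\rho\Cb+\Db).
\end{equation}
By \eqref{iter}, the differences $d_{k,j}=f_{k,j}-f_k$ start at $0$ and satisfy
\begin{align}
d_{k+1,j}&=(I-\gamma_kT_j)d_{k,j}+\gamma_k(\Delta_jf_k+\xi_j)\label{rec1}\\
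&=(I-\gamma_kT)d_{k,j}+\gamma_k(\Delta_jf_k+\xi_j)+\gamma_k\Delta_jd_{k,j}.
\label{rec2}
\end{align}

\emph{One machine.} Since $T_\la=(\la I+T_j)+\Delta_j$ and
$\|\Delta_jT_\la^{-1/2}\|=\|T_\la^{-1/2}\Delta_j\|\le p_j$,
\[
\big\|(\la I+T_j)^{-1}T_\la^{1/2}\big\|
=\big\|T_\la^{-1/2}+(\la I+T_j)^{-1}\Delta_jT_\la^{-1/2}\big\|
\le\frac1{\sqrt\la}+\frac{p_j}\la\le\frac{1+P}{\sqrt\la}.
\]
Apply Lemma \ref{key} to \eqref{rec1} with $L=T_j$, $r=1$, $u_k=f_k$ and $R=\rho$.
For all $k\le t$ this gives
\begin{equation}\label{local}
\|d_{k,j}\|\le\Gamma\Big(\rho\|(\la I+T_j)^{-1}\Delta_j\|_{\HS}
+\|(\la I+T_j)^{-1}\xi_j\|\Big)\le\frac{\Gamma(1+P)}{\sqrt\la}\,q_j .
\end{equation}

\emph{The average.} Let a bar denote the mean over $j$. Averaging \eqref{rec2} gives
\[
\overline d_{k+1}=(I-\gamma_kT)\overline d_k
+\gamma_k(\overline\Delta f_k+\overline\xi)
+\sum_{j=1}^m\gamma_k\frac{\Delta_j}m\,d_{k,j}.
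\]
By linearity, $\overline d_k$ is the sum of $m+1$ sequences of the kind considered in
Lemma \ref{key}, all with $L=T$. The first has
$(W,u_k,w)=(\overline\Delta,f_k,\overline\xi)$, and the others have
$(W,u_k,w)=(\Delta_j/m,d_{k,j},0)$. The lemma with $r=\frac12$, together with
\eqref{local}, yields
\[
\|T_\la^{1/2}\overline d_t\|\le\Gamma(\rho\Cb+\Db)
+\frac{\Gamma^2(1+P)}{m\sqrt\la}\sum_{j=1}^mp_jq_j .
\]
By the Cauchy--Schwarz inequality and \eqref{pq}, the last term is at most
$\Gamma^2(1+P)P(\rho\Cb+\Db)$. The claim follows because $\Gamma\ge1$.
\end{proof}

\subsection{Deriving learning rates: proof of Theorem \ref{main}}

It remains to bound $\Cb$ and $\Db$, for which we use the familiar moment computation
of \cite{cd2007}. Let $V=\|T_\la^{-1/2}Z\|$. Then $V\le\kappa/\sqrt\la$ by
\eqref{bounded}, and $\E V^2=\mathrm{Tr}(T_\la^{-1}T)\le c_0\la^{-\alpha}$ by
\eqref{capacity}. Put $\nu=\max\{\kappa,\sqrt{c_0}\}$ and
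$\Ab_n=\nu/\sqrt{n\la^\alpha}$. For $n\ge N$ we have $n\la\ge1\ge\la^\alpha$, and so
\begin{equation}\label{mom}
n\,\E\Big(\frac Vn\Big)^p\le\frac{c_0}{n\la^\alpha}
\Big(\frac\kappa{n\sqrt\la}\Big)^{p-2}\le\Ab_n^p,\qquad p\ge2 .
\end{equation}
Put also $\tau=\kappa\rho+\sigma+M$. Minkowski's inequality gives
\begin{equation}\label{ymom}
\E(\kappa\rho+|\epsilon|)^p\le\tfrac12p!\,\tau^p
\end{equation}
for $p=2$ under \eqref{second}, and for all integers $p\ge2$ under \eqref{bernstein}.

An element of $H^m$ whose only nonzero entry is $h$ has norm $\sqrt2\|h\|_H/m$. Each
observation belongs to exactly one machine, and $|Y|\le\kappa\rho+|\epsilon|$. Hence
$(T_\la^{-1/2}T_j)_j$ is a sum of $N^*$ independent vectors $\zeta_i$, and
$(T_\la^{-1/2}b_j)_j$ is a sum of $N$ independent vectors $\zeta_i'$, with
\[
\|\zeta_i\|_{(m)}\le\sqrt2\,\kappa\,\frac{V_i}{N^*},\qquad
\|\zeta_i'\|_{(m)}\le\sqrt2\,(\kappa\rho+|\epsilon_i|)\frac{V_i}N .
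\]
These bounds do not involve $m$. The numbers $\Cb$ and $\Db$ are the norms of the two
sums after centering.

Let $\ell=\log(4/\delta)$. Let $\ell'=\ell$ under \eqref{bernstein} and
$\ell'=2/\sqrt\delta$ under \eqref{second}, so that $1\le\ell\le\ell'$. We claim that
each of the bounds
\begin{equation}\label{CD}
\Cb\le9\kappa\Ab_{N^*}\ell,\qquad \Db\le9\tau\Ab_N\ell'
\end{equation}
fails with probability at most $\delta/2$. For the first, use \eqref{mom} and Lemma
\ref{conc} with $B=\sqrt2\kappa\Ab_{N^*}$. For the second, combine \eqref{mom} and
\eqref{ymom}, using that $\epsilon_i$ is independent of $V_i$. Under
\eqref{bernstein}, Lemma \ref{conc} then applies with $B=\sqrt2\tau\Ab_N$. Under
\eqref{second}, we have $\E\Db^2\le\sum_i\E\|\zeta_i'\|_{(m)}^2\le2\tau^2\Ab_N^2$, and
Chebyshev's inequality applies.

By \eqref{lam}, $\Ab_{N^*}\le\Ab_N=\nu\la^{\theta+1/2}$ and
$\Ab_{N^*}/\sqrt\la=\nu/m_0$. So, with probability at least $1-\delta$, \eqref{CD}
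gives
\[
1+P\le(1+9\kappa\nu)\Big(1+\frac m{m_0}\Big)\ell,\qquad
\rho\Cb+\Db\le18\nu\tau\,\ell'\la^{\theta+\frac12}.
\]
Inserting these bounds in Proposition \ref{det} and adding \eqref{approx}, we obtain
\[
\|T_\la^{1/2}(\overline f_t-f^*)\|
\le c_2\Big(1+\frac m{m_0}\Big)^2\ell^2\ell'\la^{\theta+\frac12},\qquad
c_2=c_1+18\nu\tau\Gamma^2(1+9\kappa\nu)^2 .
\]
By \eqref{risk}, squaring this inequality proves Theorem \ref{main} with
$C^*=4c_2^2$. \qed

\subsection{Proof of Corollary \ref{cor}}

Theorem \ref{main} gives $\mathrm{Prob}\{R_N>81C^*s\}\le4\exp(-s^{1/6})$ for all
$s>0$; the bound is trivial when its right side is at least $1$. Integrating over $s$
shows that $\E R_N\le324\cdot6!\,C^*$. For $s=N^{a/2}$ these probabilities are
summable in $N$, so $N^{-a}R_N\to0$ almost surely by the Borel--Cantelli lemma. \qed

\end{document}
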